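# A Short Proof of a Corrected DeWolf–Wiberg Averaging Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The averaging theorem of DeWolf and Wiberg relates a continuous-time parameter estimator with gain $1/t$ to an ordinary differential equation (ODE). Examples show that each of its three conclusions is false as printed. A corrected theorem is proved from one truncated Lyapunov function and one empirical measure, without a Poisson equation or weak convergence of processes. The original hypotheses are kept, with smoothness and polynomial growth made explicit. With probability one, the estimate follows the ODE unless the fast state tends to infinity, and if the estimate converges, its limit is an equilibrium. Convergence to a set is obtained when that set attracts uniformly. A separate argument, under added assumptions on smoothness, fast stability, and noise, excludes limits at which the linearized ODE has an eigenvalue of positive real part.**

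## I. Introduction

A recursive estimator with decreasing gain moves slowly in comparison with the filter that drives it, so its asymptotics can be studied through an averaged ODE. DeWolf and Wiberg [1, Theorem 1] carried this technique of Ljung [2] into continuous time. Their proof, given in outline, passes through four further theorems and eight lemmas on the weak convergence of accelerated processes. The purpose here is to replace it by a short and complete argument.

The printed statement cannot be proved in full, because it is false. For its first two conclusions, it is enough to add conditions that appear in the appendix of [1] but do not follow from the hypotheses of the theorem. These are tightness of the fast state and uniformity of attraction, and weaker forms of both are used here. The equilibrium part of the third conclusion needs no repair. The eigenvalue part needs different hypotheses and the closed half-plane, and is stated separately.

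Other treatments follow two main routes. The first solves a Poisson equation for the fast system and estimates the parameter derivatives of the solution. It is taken by Benveniste, Métivier, and Priouret [3], and in continuous time by Surace and Pfister [4], Wang and Sirignano [5], and Kassing and Miwa [6]. It relies on a mixing rate, which the hypotheses of [1] do not provide. The second route, that of Kushner and Shwartz [7] and Borkar [8], is the closest to the present one. It assumes tightness or compactness, and identifies occupation measures locally along limiting trajectories.

Here the parameter is made a coordinate of a single empirical measure on Euclidean space. Its limit points are invariant by a standard martingale argument, as in [9], and are identified by Gaussian characteristic functions. This gives only a law of large numbers, but for the gain $1/t$ that is enough, as is known in discrete time [10]. No time blocks, measure-valued paths, or mixing rates occur, and the moment bounds are proved along the way. The condition placed on the fast state is modeled on the boundedness condition of [2]. The final deterministic steps are those of Kushner and Clark [11], Benaïm [12], and Benaïm and Schreiber [13].

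Section II states the results, and Section III gives the counterexamples. Appendix A proves the averaging theorem, and Appendix B proves the eigenvalue statement.

## II. Averaging

To see why a law of large numbers suffices, suppose that $d\theta=t^{-1}[F(\theta)dt+dN]$ for some accumulated noise $N$. Then

$$\frac{d}{dt}\Big(\theta-\frac Nt\Big)=\frac1t\Big(F(\theta)+\frac Nt\Big).\tag{1}$$

If $N(t)=o(t)$, then in the time $\tau=\log t$ the estimate obeys $d\theta/d\tau=F(\theta)$ up to vanishing errors.

In the notation of [1], put $x=(z_1,z_3)$ and $y=z_2$. Write $p=(\theta,y)$ and $X=(p,x)$. After the input is substituted, the system of [1] is, for $t\ge1$,

$$d\theta=t^{-1}[F_1(X)dt+F_2(X)dw]\tag{2}$$

$$dx=A(p)x\,dt+S(p)dw\tag{3}$$

$$dy/dt=g(p)\tag{4}$$

where $w$ is a standard Wiener process independent of $X(1)$.

A function has *polynomial growth* if on each compact $p$-set it is bounded by a polynomial in $|x|$. It is *admissible* if it is $C^2$ and its derivatives of orders zero, one, and two have polynomial growth.

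*Assumption A1)* $F_1,F_2,A,S,g$ are $C^2$.

*Assumption A2)* $F_1$ and $F_2$ have polynomial growth and vanish for $|\theta|>\rho$.

*Assumption A3)* Each $A(p)$ is Hurwitz, i.e., its eigenvalues have negative real parts.

*Assumption A4)* For fixed $\theta$, all solutions of (4) tend to one steady state $y_\infty(\theta)$, which is continuous in $\theta$.

*Assumption A5)* For each $R$, the solutions of (4) that start in $|y|\le R$ and are driven by continuous paths with $|\theta(\cdot)|\le R$ have a common bound for all time.

These follow from the hypotheses of [1] under two conventions. First, the coefficients that generate the input, whose regularity is unspecified there, are as smooth as the others. Second, hypothesis c) of [1] is read as a bound on the size of $F_1$, as it is in the proof of [1, Theorem 6]. A bound on $\theta^TF_1$ from above would not ensure that the average in (5) exists.

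Equations (3) and (4) with $\theta$ held constant are called the *frozen system*.

*Theorem 1:* Assume A1)–A5). For each $\theta$, the frozen system has a unique invariant probability measure $P^\theta$, to which its law converges from every initial state. The right side of the ODE

$$d\theta^0/d\tau=F(\theta^0),\qquad F(\theta)=\int F_1(\theta,y,x)\,P^\theta(dy,dx)\tag{5}$$

is continuous. Assume further that (5) has a unique solution $\varphi_\tau(a)$, $\tau\ge0$, from each point $a$, and define the event

$$\Omega_0=\{\liminf_{t\to\infty}|x(t)|<\infty\}.$$

Then the following hold with probability one (wp1).

a) On $\Omega_0$, for every $T>0$,

$$\lim_{t\to\infty}\ \sup_{0\le\sigma\le T}|\theta(te^\sigma)-\varphi_\sigma(\theta(t))|=0.\tag{6}$$

If all solutions of (5) tend to a set $R_c$, then on $\Omega_0$

$$\frac1{\log t}\int_1^t\operatorname{dist}(\theta(s),R_c)\,\frac{ds}s\to0.\tag{7}$$

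If they do so uniformly on bounded sets of initial points, then $\theta(t)\to R_c$ on $\Omega_0$. For this last conclusion, only initial points in a set $D$ need be considered, provided that $D$ contains a $\delta$-neighborhood of $R_c$ and is visited by $\theta(t)$ at arbitrarily large times.

b) $\theta(t+T)-\theta(t)\to0$ for every $T>0$ if and only if $\Omega_0$ occurs.

c) If $\theta(t)$ converges, then $\Omega_0$ occurs and the limit is a zero of $F$.

Moreover, $\Pr(\Omega_0)=1$ if the family $\{x(t)\}$ is tight, or if $F_1$ and $F_2$ are bounded.

*Remark 1:* Tightness and uniform attraction correspond to Assumptions A8) and B2)-a) in the appendix of [1]. With them, Theorem 1 gives conclusions a) and b) of [1] as printed.

*Remark 2:* The form of a) with the set $D$ is the useful one. The map $\varphi_\tau$ sends the ball $|\theta|\le\rho$ into itself and fixes its boundary and exterior, so it is onto. Globally uniform attraction therefore forces $R_c$ to be dense.

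Let $P_s$ be the transition semigroup of the frozen system, acting on functions of $X$. For admissible $F_1$, define

$$\Gamma(X)=F_2(X)+\Big(\int_0^\infty\partial_xP_sF_1(X)\,ds\Big)S(p).\tag{8}$$

The two terms describe the noise that reaches $\theta$ directly and the noise that reaches it through $x$.

*Theorem 2:* Assume the hypotheses of Theorem 1. Fix $\theta_*$ and let $p_*=(\theta_*,y_\infty(\theta_*))$. Assume also that

1) $F_1$ is admissible and $F$ is $C^1$ near $\theta_*$;
2) $g_y(p_*)$ is Hurwitz;
3) $\Sigma=\int\Gamma\Gamma^T(\theta_*,y,x)\,P^{\theta_*}(dy,dx)$ is positive definite.

If $\theta(t)\to\theta_*$ with positive probability, then all eigenvalues of $F_\theta(\theta_*)$ lie in the closed left half-plane.

Results of this type go back to Ljung [2] and Pemantle [14]. Raimond and Tarrès [15] give a general continuous-time treatment. Conditions 1)–3) are not claimed to be the weakest possible.

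## III. Counterexamples

Each example satisfies hypotheses a)–f) of [1] with zero input, as well as A1)–A5). Let $\chi$ be a smooth radial function that equals one on the ball of radius 2, is positive on the open ball of radius 3, and vanishes elsewhere. Let $J$ be the rotation of the plane through $\pi/2$. A fast variable that is not mentioned obeys $\dot z=-z$ and starts at zero.

*Example 1 (pointwise attraction):* Conclusion a) of [1] asserts that $\theta(t)\to R_c$ whenever all solutions of (5) tend to $R_c$. Take $\theta\in\mathbb R^2$, $F_2=0$, and

$$F_1=\chi(\theta)(\theta_2^2+y)J\theta,\qquad g=-y|y|e^{1-1/|y|},\qquad g(0)=0.$$

Then $F=\chi(\theta)\theta_2^2J\theta$, and every solution of (5) tends to $R_c=\{\theta_2=0\}\cup\{|\theta|\ge3\}$.

Start from $y(1)=1$ and $|\theta(1)|=1$. Then $y=1/(1+\log t)$, and $\theta$ moves on the unit circle with angular speed at least $y/t$. This speed is not integrable, so $\theta$ passes through $(0,1)$ at arbitrarily large times. Hence $\theta(t)\not\to R_c$, although $\Omega_0$ occurs.

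*Example 2 (escape of the fast state):* Conclusion b) of [1] asserts that $\theta(t+T)-\theta(t)\to0$ whenever the solutions of (5), run in the time $\log t$, have that property. Take $\theta,x\in\mathbb R^2$, $F_2=0$, $S=0$, and

$$F_1=\chi(\theta)\,l(x)J\theta,\qquad A=-I+\chi(\theta)(2\theta+J\theta)(\theta-2J\theta)^T,$$

where $l$ is smooth, $l(0)=0$, and $l(x)=\log|x|$ for $|x|\ge e$. The two vectors in $A$ are orthogonal, so both eigenvalues of $A$ equal $-1$. Also $F\equiv0$.

On the unit circle $A\theta=\theta+J\theta$. Therefore

$$\theta(t)=(\cos t,\sin t),\qquad x(t)=e^t\theta(t)$$

is a solution, and $|\theta(t+\pi)-\theta(t)|=2$.

*Example 3 (unstable and degenerate limits):* Conclusion c) of [1] asserts that, if $F$ is $C^2$ and $\theta(t)$ has positive definite covariance, then $F_\theta$ is Hurwitz at any limit reached with positive probability. Take scalar variables with

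$$dx=-x\,dt+dw,\qquad\dot y=-y^3/2,$$

$$F_1=\chi(\theta)[\theta-x-2xy^2\chi(y)],\qquad F_2=\chi(\theta).$$

Then $F=\chi(\theta)\theta$, so $F'(0)=1$. Let $y(1)=1$, and let $\theta(1)=x(1)$ be uniform on $[-1,1]$. Substitution shows that $y^2=1/t$, and that $\theta=x/t$ until $|\theta|$ reaches 2.

Up to that time $\theta F_1\le0$, so the stopped second moment of $\theta$ is at most $1/3+\int_1^\infty t^{-2}dt=4/3$. Thus, with probability at least $2/3$, $\theta=x/t$ for all time and $\theta\to0$. The variance of $\theta(t)$ is positive because the law of $x(t)$ has no atoms. Here the two terms of (8) cancel at $y=0$.

Now keep $F_2$ and $\theta(1)$, discard these fast equations, and take $F_1=-\chi(\theta)\theta^3$. The same moment bound and Theorem 1 a), with $D=[-2,2]$, give $\theta\to0$ with probability at least $2/3$. The variance is positive because solutions with distinct initial values never meet. The hypotheses of Theorem 2 hold and $F'(0)=0$, so its closed half-plane cannot be made open.

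## Conclusions

For the estimators of [1], the ODE technique reduces to a law of large numbers for the joint process of parameter and fast state. This law holds wp1 unless the fast state tends to infinity, which stability of the frozen systems alone does not prevent. Pointwise attraction in the ODE then gives convergence in logarithmic average, and uniform attraction gives convergence. Under the added assumptions of Theorem 2, linearly unstable limits are excluded. The relevant covariance is that of the total noise entering the estimator.

## Appendix A
## Proof of Theorem 1

Two textbook facts are used. The first is that solutions of $\dot v=M(s)v$ decay exponentially, with uniform constants, while $M(s)$ stays close enough to a fixed Hurwitz matrix. The second is that a continuous local martingale converges wp1 on the event where its quadratic variation is finite, and on the event where it is bounded below [17, chs. IV, V]. The second fact has two consequences.

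M1) A nonnegative Itô process converges on the event where its drift is eventually nonpositive. Indeed, its martingale part is then bounded below and converges. The integrated drift is therefore bounded below and eventually monotone.

M2) $\int_1^tG\,dw=o(t)$ on the event where $G(t)=O(t^{1/4})$. Indeed, $I(t)=\int_1^ts^{-1}G\,dw$ converges there, and $\int_1^tG\,dw=tI(t)-\int_1^tI\,ds$.

By conditioning, assume $|X(1)|\le R$ with $R\ge\rho$. By A2), the Itô differential of $(|\theta|^2-R^2)_+^3$ is zero, so $\theta$ stays in the ball $B$ of radius $R$. By A5), $y$ stays in a compact set $Y$. The matrices in (3) are then bounded, so the solution exists for all time.

Let $p_s$ denote the frozen trajectory from $p$. Let $K$ be the closure of the union of these trajectories over $p\in B\times Y$. It is compact by A5), and forward invariant. Constants may depend on $K$.

The frozen generator is

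$$Lh=h_yg+h_xAx+\tfrac12\operatorname{tr}(h_{xx}SS^T).$$

For the actual system, Itô's formula reads

$$dh(X)=Lh\,dt+h_xS\,dw+t^{-1}[\mathcal Rh\,dt+h_\theta F_2\,dw],\tag{9}$$

where $\mathcal Rh=h_\theta F_1+\operatorname{tr}(h_{\theta x}SF_2^T)+(2t)^{-1}\operatorname{tr}(h_{\theta\theta}F_2F_2^T)$.

*Lemma 1:* The assertions of Theorem 1 about $P^\theta$ hold. If $f$ is continuous with polynomial growth, then $\bar f(\theta)=\int f\,dP^\theta$ is continuous. There is an admissible $V\ge1$, comparable to $1+|x|^2$ for $p\in K$, such that for $p\in K$ and each integer $k\ge1$,

$$LV^k\le b_k-a_kV^k,\qquad a_k,b_k>0.\tag{10}$$

*Proof:* Let $\dot\Phi_s=A(p_s)\Phi_s$ with $\Phi_0=I$. By A3) and A4), $\Phi_s(p)\to0$ for each $p$. By continuity and compactness, there is $T_0$ such that every $p\in K$ has $\|\Phi_s(p)\|<1/2$ for some $s\in[1,T_0]$. The identity $\Phi_{s+r}(p)=\Phi_r(p_s)\Phi_s(p)$ then gives

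$$\|\Phi_s(p)\|\le C\,2^{-s/T_0},\qquad p\in K.\tag{11}$$

The frozen state $x_s$ is Gaussian, with mean $\Phi_sx$ and covariance

$$Q_s(p)=\int_0^s(\Phi_rSS^T\Phi_r^T)(p_{s-r})\,dr.$$

By A1), $p_s$, $\Phi_s$, and $Q_s$ are $C^2$ in $p$. By dominated convergence, $Q_s$ tends to the solution $Q(\theta)$ of $AQ+QA^T+SS^T=0$ at $(\theta,y_\infty(\theta))$, which is continuous in $\theta$.

Since $R$ is arbitrary, the frozen law tends from every initial state to

$$P^\theta=\delta_{y_\infty(\theta)}\otimes\mathcal N(0,Q(\theta)).$$

This measure is invariant, and the convergence makes it the only one. Continuity of $\bar f$ follows on writing the Gaussian vector as $Q(\theta)^{1/2}$ times a standard one.

Choose $T$ with $\|\Phi_T\|\le1/2$ on $K$, and set

$$V=1+\int_0^T|\Phi_s(p)x|^2ds.$$

The first-order terms of $LV$ equal $|\Phi_Tx|^2-|x|^2$, so $LV\le C-\frac34|x|^2$. Since $|V_xS|^2\le CV$, it follows that $LV^k\le-ckV^k+C_kV^{k-1}$ with $c>0$. This implies (10). Q.E.D.

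Let $\Omega_1$ be the event that $x(t)=O(t^\epsilon)$ for every $\epsilon>0$.

*Lemma 2:* Wp1, $\Omega_1$ occurs if $\Omega_0$ occurs, and also if $\theta(t+T)-\theta(t)\to0$ for every $T$.

*Proof:* Fix $m$ with $|F_1|+|F_2|^2\le CV^m$. Take $k>2m$, and set

$$U=t^{-2}V(X)^k+b_k/t.$$

The derivatives of $V^k$ up to order two are $O(V^k)$. By (9) and (10), the drift of $U$ is therefore at most

$$t^{-2}V^k(-a_k+C_kV^m/t).$$

Where $U\le1$, one has $V^m/t\le t^{2m/k-1}$. After a deterministic time, the drift is thus nonpositive whenever $U\le1$.

The function $\kappa(u)=1-(1-u)_+^3$ is $C^2$, concave, nondecreasing, and constant for $u\ge1$. Hence $\kappa(U)$ eventually has nonpositive drift, and it converges by M1). On $\Omega_0$, $\liminf U=0$, so the limit is zero and $V^k=o(t^2)$. Since $k$ is arbitrarily large, the first claim follows.

For the second claim, put $\tilde\theta(t)=\int_{t-1}^t\theta(s)ds\in B$ for $t\ge2$, and let $W=V(\tilde\theta,y,x)^k$. By A1) and (10), the drift of $W$ is at most

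$$b_k-a_kW+C_k(|d\tilde\theta/dt|+|\tilde\theta-\theta|)W.$$

If the increments of $\theta$ vanish, the sum in parentheses tends to zero, by bounded convergence for its second term. Then M1) applies to $t^{-2}W+b_k/t$, and $W=O(t^2)$ for every $k$. Q.E.D.

*Lemma 3:* Wp1 on $\Omega_1$, the event $\Omega_0$ occurs, and every continuous $f$ with polynomial growth satisfies

$$\frac1t\int_1^t[f(X(s))-\bar f(\theta(s))]\,ds\to0.\tag{12}$$

*Proof:* Let $\mu_t=(t-1)^{-1}\int_1^t\delta_{X(s)}ds$. On $\Omega_1$, any function with polynomial growth is $O(t^{1/4})$ along the path. Integrating (9) and using M2) gives, for each admissible $h$,

$$\mu_t(Lh)\to0\quad\text{wp1 on }\Omega_1.\tag{13}$$

Only countably many $h$ will be used.

First take $h=V^k$. By (10), $\limsup\mu_t(V^k)\le b_k/a_k$. Thus $\Omega_0$ occurs, and the measures $\mu_t$ are tight, with bounded moments of every order.

Next let $e_\xi(X)=\exp(i\xi^TX)$, with $\xi=(\xi_1,\xi_2)$ rational. Then

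$$P_se_\xi(X)=\exp\big(i\xi_1^Tp_s+i\xi_2^T\Phi_sx-\tfrac12\xi_2^TQ_s\xi_2\big).$$

This formula shows that $h=\int_0^nP_se_\xi\,ds$ is admissible for each integer $n$. Differentiating $P_rh=\int_r^{n+r}P_se_\xi\,ds$ at $r=0$ gives $Lh=P_ne_\xi-e_\xi$, which is bounded and continuous. By (13), every limit point $\mu$ of $\mu_t$ as $t\to\infty$ satisfies

$$\mu(e_\xi)=\mu(P_ne_\xi).$$

Let $n\to\infty$. Lemma 1 and bounded convergence give $\mu(e_\xi)=\mu(\bar e_\xi)$. The probability measures $f\mapsto\mu(f)$ and $f\mapsto\mu(\bar f)$ thus have the same characteristic function, and are equal. Hence $\mu(f-\bar f)=0$ for every limit point. The moment bounds supply uniform integrability, and (12) follows. Q.E.D.

*Proof of Theorem 1:* By Lemmas 2 and 3, $\Omega_0=\Omega_1$ up to a null set. Define

$$N(t)=\int_1^t[F_1(X)-F(\theta)]\,ds+\int_1^tF_2(X)\,dw.$$

By (12) and M2), $N(t)=o(t)$ on $\Omega_0$. Put $\vartheta(\tau)=\theta(e^\tau)$. On $\Omega_0$, integration of (1) gives

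$$\vartheta(\tau+\sigma)=\vartheta(\tau)+\int_0^\sigma F(\vartheta(\tau+r))\,dr+o(1)\tag{14}$$

as $\tau\to\infty$, uniformly for bounded $\sigma\ge0$.

Since $F$ is bounded, (14) with $\sigma=\log(1+T/t)$ proves one direction of b). Lemma 2 proves the other. If $\theta(t)$ converges, then $\Omega_0$ occurs by b), and (14) with $\sigma=1$ shows that $F$ vanishes at the limit. This proves c).

For a), let $\tau_n\to\infty$. By (14) and the Arzelà–Ascoli theorem, $\vartheta(\tau_n+\sigma)$ and $\varphi_\sigma(\vartheta(\tau_n))$ converge along a subsequence, uniformly for $\sigma\in[0,T]$. Both limits solve (5) from the same point, so they coincide. This proves (6). The same reasoning shows that $\varphi_T$ is continuous.

Write $d(\cdot)=\operatorname{dist}(\cdot,R_c)$, and let $\nu$ be a limit point of $\tau^{-1}\int_0^\tau\delta_{\vartheta(\sigma)}d\sigma$. By (6), $\nu(d)=\nu(d\circ\varphi_T)$ for every $T$. If all solutions of (5) tend to $R_c$, bounded convergence as $T\to\infty$ gives $\nu(d)=0$. This proves (7).

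Now suppose the attraction is uniform on bounded subsets of $D$, which may be the whole space. Let $0<2\epsilon<\delta$. Choose $T>0$ so that $d(\varphi_\sigma(a))<\epsilon$ for all $a\in D\cap B$ and $\sigma\ge T$. If $\tau$ is large and $\vartheta(\tau)\in D$, then (6) gives $d(\vartheta)<2\epsilon$ on $[\tau+T,\tau+2T]$. In particular $\vartheta(\tau+T)\in D$, so the step can be repeated indefinitely. Hence $\theta(t)\to R_c$.

Finally, tightness of $\{x(t)\}$ rules out $|x(t)|\to\infty$ with positive probability, by Fatou's lemma. If $F_1$ and $F_2$ are bounded, then $\int_1^\infty t^{-1}F_2\,dw$ converges, so the increments of $\theta$ vanish and b) applies. Q.E.D.

## Appendix B
## Proof of Theorem 2

The idea is that two suitably different noise paths cannot both keep the same initial point near an unstable equilibrium. It is adapted from the comparison of two trajectories in Jin *et al.* [16], and makes invariant manifolds unnecessary. Lemma 4 uses a truncated form of the Poisson corrector of [3], and Lemma 5 uses Lyapunov's classical quadratic form for instability.

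Let $\Omega_*=\{\theta(t)\to\theta_*\}$, which lies in $\Omega_1$ up to a null set. Since $\partial_xP_sF_1=(P_s\partial_xF_1)\Phi_s$, the bound (11) shows that $\Gamma$ is well defined and continuous, with polynomial growth.

*Lemma 4:* Wp1 on $\Omega_*$,

$$\frac1t\int_1^t\Gamma\Gamma^Tds\to\Sigma,\qquad N(t)=\int_1^t\Gamma\,dw+O(t^{1/3}).\tag{15}$$

*Proof:* The first claim follows from (12). Applied to $f=|y-y_\infty(\theta)|$, (12) also gives $\liminf|p(t)-p_*|=0$. Equation (4) is a vanishing perturbation of $\dot y=g(\theta_*,y)$, whose steady state is exponentially stable by 2). Hence $p(t)\to p_*$.

Consider frozen trajectories that start in a small neighborhood of $p_*$. By 2) and the continuity of $y_\infty$, they stay near $p_*$, and $y_s\to y_\infty(\theta)$ at a uniform exponential rate. Write $x_s=\Phi_sx+\zeta_s$, where $\zeta_s$ is a Wiener integral whose kernel is $C^2$ in $p$.

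The quantities $y_s,\Phi_s,\zeta_s$ are bounded in every $L^q$, $q<\infty$, uniformly in $s$. Take their first and then their second $p$-derivatives, treating $y_s$ first. Each solves a linear equation with the exponentially stable matrix $g_y(p_s)$ or $A(p_s)$, forced by products of quantities already bounded. So the derivatives are bounded in the same sense.

Also compare $x_s$ with the stationary solution of (3) at $(\theta,y_\infty(\theta))$ driven by the same noise. Their difference solves a stable linear equation whose forcing is exponentially small in every $L^q$. Since $F_1$ is admissible, there are therefore $C,c,m>0$ such that, for $p$ near $p_*$ and all $s\ge0$,

$$\sum_{j=0}^2|\partial_X^jP_sF_1|+e^{cs}|P_sF_1-F(\theta)|\le C(1+|x|)^m.\tag{16}$$

Let $\ell=t^{1/4}$ and $h(t,X)=\int_0^\ell P_sF_1(X)\,ds$, so that $Lh=P_\ell F_1-F_1$. Apply (9), with the extra term $h_t\,dt=\dot\ell P_\ell F_1\,dt$. On $\Omega_*$, (16) shows that $h$, $\int h_t\,dt$, and $\int t^{-1}\mathcal Rh\,dt$ are $O(t^{1/3})$. By (11) and (16), the integrals

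$$\int(P_\ell F_1-F)\,dt,\qquad\int t^{-1}h_\theta F_2\,dw,\qquad\int(h_xS+F_2-\Gamma)\,dw$$

converge. What remains of (9) is the second claim. Q.E.D.

*Lemma 5:* Let the real matrix $H$ have an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. There are $\epsilon>0$ and a continuous path $\gamma$, zero at $0$ and constant on $[1,\infty)$, with the following property. If $\tilde H$ and $\eta$ are continuous, with $\sup\|\tilde H-H\|\le\epsilon$ and $\sup|\eta|\le2\epsilon$, then the solution of

$$\Delta(\sigma)=\int_0^\sigma\tilde H(r)\Delta(r)\,dr+\gamma(\sigma)+\eta(\sigma)$$

is unbounded.

*Proof:* Choose $\alpha\in(0,\operatorname{Re}\lambda)$ so that no two eigenvalues of $H-\alpha I$, equal or not, sum to zero. Let $\Lambda$ be the symmetric solution of

$$(H-\alpha I)^T\Lambda+\Lambda(H-\alpha I)=I,$$

and let $q(v)=v^T\Lambda v$. An eigenvector $u$ for $\lambda$ satisfies $2(\operatorname{Re}\lambda-\alpha)u^*\Lambda u=|u|^2$. Hence $q(v)=1$ for some real $v$.

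Set $\gamma(\sigma)=\sigma v-\sigma^2Hv/2$ on $[0,1]$, and let $\beta=\Delta-\eta$. For $\epsilon=0$, the solution on $[0,1]$ is $\sigma v$. Gronwall's inequality therefore gives $\beta(1)=v+O(\epsilon)$. For $\sigma>1$, $\dot\beta=\tilde H(\beta+\eta)$, so for small $\epsilon$

$$\frac{d}{d\sigma}q(\beta)\ge2\alpha q(\beta)+|\beta|^2-C\epsilon(|\beta|^2+|\beta|)\ge2\alpha q(\beta)-C'\epsilon^2.$$

Since $q(\beta(1))=1+O(\epsilon)$, it follows that $q(\beta)\to\infty$ when $\epsilon$ is small. Q.E.D.

*Proof of Theorem 2:* Suppose that $\Pr(\Omega_*)>0$ and that $H=F_\theta(\theta_*)$ has an eigenvalue with positive real part. Take $\epsilon$ and $\gamma$ from Lemma 5. Choose $r_0>0$ so that $\|F_\theta-H\|\le\epsilon$ within distance $r_0$ of $\theta_*$.

For a continuous path $\psi$ on $[0,\infty)$, define

$$M_n[\psi](\sigma)=\sqrt n\Big(\psi(\sigma)-\psi(0)-\int_0^\sigma F(\psi(r))\,dr\Big).$$

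For $j=0,1$, let $Z_n^j$ be the set of initial points of paths that satisfy

$$\sup|\psi-\theta_*|<r_0,\qquad\sup|M_n[\psi]-j\gamma|<\epsilon.\tag{17}$$

These sets are open, as is seen by adding $(1-\sigma)_+$ times a small vector to $\psi$. They are also disjoint. Otherwise two such paths $\psi_0,\psi_1$ would share an initial point, and by the mean value formula the bounded function $\Delta=\sqrt n(\psi_1-\psi_0)$ would contradict Lemma 5.

Choose events $G_n$, determined by the history up to time $n$, with $\Pr(G_n\triangle\Omega_*)\to0$. By disjointness, for one value of $j$ and infinitely many $n$, the event $G_n\cap\{\theta(n)\notin Z_n^j\}$ has probability at least $\Pr(G_n)/2$. Restrict attention to these $n$, and let $\Pr_n$ denote probability conditional on this event. For large $n$, $\Pr_n\le C\Pr$. Also $\Pr_n(\Omega_*)\to1$, and the increments of $w$ after time $n$ remain Wiener.

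Take $\psi(\sigma)=\theta(ne^\sigma)$. By (15) and integration by parts, on $\Omega_*$,

$$M_n[\psi](\sigma)=\sqrt n\int_n^{ne^\sigma}\frac{dN}t=\sqrt n\int_n^{ne^\sigma}\frac{\Gamma\,dw}t+O(n^{-1/6})$$

uniformly in $\sigma\ge0$. In the time $u=1-e^{-\sigma}$, the last integral term is a continuous local martingale. By (15) and another integration by parts, its quadratic variation matrix tends to $u\Sigma$, uniformly on $[0,1)$, in $\Pr_n$-probability. Stop it if the trace of this matrix reaches $1+\operatorname{tr}\Sigma$. This happens with probability tending to zero, and the stopped process extends continuously to $u=1$.

The martingale central limit theorem [18, Theorem 7.1.4] states that continuous local martingales starting at zero, whose quadratic variation matrices tend in probability to $u\Sigma$ for each $u$, converge in law to a Wiener process with covariance $u\Sigma$. Since $\Sigma$ is positive definite, that process gives positive probability to every uniform neighborhood of a continuous path on $[0,1]$ starting at zero.

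The second condition in (17) therefore has $\Pr_n$-probability bounded away from zero for large $n$. The first has $\Pr_n$-probability tending to one. Together they imply $\theta(n)\in Z_n^j$, which has $\Pr_n$-probability zero. This is a contradiction. Q.E.D.

## References

[1] D. G. DeWolf and D. M. Wiberg, "An ordinary differential equation technique for continuous-time parameter estimation," *IEEE Trans. Automat. Contr.*, vol. 38, 1993.

[2] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, pp. 551–575, 1977.

[3] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations.* Berlin: Springer, 1990.

[4] S. C. Surace and J.-P. Pfister, "Online maximum-likelihood estimation of the parameters of partially observed diffusion processes," *IEEE Trans. Automat. Contr.*, vol. 64, no. 7, 2019.

[5] Z. Wang and J. Sirignano, "Continuous-time stochastic gradient descent for optimizing over the stationary distribution of stochastic differential equations," arXiv:2202.06637, 2022.

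[6] S. Kassing and A. Miwa, "Strong averaging principle and long-time dynamics for fast-slow SDEs with increasing time-scale separation and degenerate noise," arXiv:2608.23462, 2026.

[7] H. J. Kushner and A. Shwartz, "An invariant measure approach to the convergence of stochastic approximations with state dependent noise," *SIAM J. Contr. Optimiz.*, vol. 22, pp. 13–27, 1984.

[8] V. S. Borkar, "Stochastic approximation with 'controlled Markov' noise," *Syst. Contr. Lett.*, vol. 55, pp. 139–145, 2006.

[9] D. Lamberton and G. Pagès, "Recursive computation of the invariant distribution of a diffusion," *Bernoulli*, vol. 8, pp. 367–405, 2002.

[10] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," *Math. Contr. Signals Syst.*, vol. 10, pp. 41–60, 1997.

[11] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems.* New York: Springer, 1978.

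[12] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII.* Berlin: Springer, 1999, pp. 1–68.

[13] M. Benaïm and S. J. Schreiber, "Ergodic properties of weak asymptotic pseudotrajectories for semiflows," *J. Dynam. Differential Equations*, vol. 12, pp. 579–598, 2000.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, pp. 698–712, 1990.

[15] O. Raimond and P. Tarrès, "Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes," arXiv:2311.02978, 2023.

[16] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. 34th Int. Conf. Machine Learning*, 2017.

[17] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin: Springer, 1999.

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence.* New York: Wiley, 1986.
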